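# Slow Convergence of Natural Gradient Descent for Overparameterized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Martens and Grosse (2019) proved that natural gradient descent (NGD) fits $n$ examples with a two-layer ReLU network at a rate independent of the smallest Gram eigenvalue $\lambda_0$. They require the width $m$ and initial variance $\nu^2$ to satisfy $m\nu^2\gtrsim n^4\lambda_0^{-4}$. For a smooth network and small steps, a Jacobian of full row rank already gives this rate. We show that for ReLU networks it does not. We construct a dataset on which, in the infinite-width limit with $m\nu^2$ at most a constant times $\lambda_0^{-4}$, the Gram matrix never changes. Nevertheless, NGD and K-FAC need $\Omega(n/\lambda_0)$ iterations under every schedule of step sizes in $[0,1]$, and this order is attained. At finite width, three examples suffice for a sharp transition: shrinking the width by a constant factor raises the iteration count from one to $\Omega(1/\lambda_0)$. On the same inputs, NGD with arbitrarily small steps can increase the loss, and it can be polynomially slower than gradient descent.

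## 1 Introduction

Second-order methods are attractive for neural networks because they promise a speed that does not depend on conditioning. Zhang, Martens and Grosse (2019), hereafter ZMG, proved such a guarantee for natural gradient descent under two conditions: the Jacobian has full row rank, and it is stable near the initialization. Their Theorem 3 verifies both for two-layer ReLU networks of width $m=\Omega(n^4/(\nu^2\lambda_0^4))$. A constant number of iterations then halves the error, compared with the bound $O(n/\lambda_0)$ for gradient descent.

How much of this survives in a narrower network? ZMG's Appendix B suggests an optimistic answer. As long as the Gram matrix is positive definite, the chain rule shows that the outputs of natural gradient flow satisfy $\dot u=y-u$. One would therefore expect a narrower network to need smaller steps, while the sum of the step sizes needed to halve the error stays constant.

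In this work, we show that this expectation fails in ZMG's own model. A ReLU neuron can be drawn to a kink and then cross it back and forth, however small the step size is. At every step the neuron contributes fully to the Gram matrix, so NGD relies on it to move the outputs. Over many steps its motion almost cancels. Our contributions are the following.

- We give a dataset on which the Gram matrix is **constant throughout training**, yet NGD needs $\Omega(n/\lambda_0)$ iterations. This is the order of the gradient descent bound that NGD was meant to improve. The same holds for K-FAC.
- We determine the small-step rate on this dataset. The error decays like $(1-\eta\sin^2\frac{\pi}{2n})^k$, whereas the flow predicts $(1-\eta)^k$.
- At finite width, we prove an $\Omega(1/\lambda_0)$ iteration bound **within a constant factor of ZMG's width requirement**. In particular, the factor $\nu^{-2}\lambda_0^{-4}$ in that requirement is optimal.
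- We show that NGD with arbitrarily small steps and an invertible Gram matrix is **not a descent method**. It can also take $\Omega(1/\lambda_0)$ times as long as gradient descent to reach a given loss.

## 2 Related Works

Fast convergence of NGD and Gauss–Newton near the initialization was also proved by Cai et al. (2019) and van den Brand et al. (2021). Karakida and Osawa (2020) extended it to deep networks and several approximate Fisher matrices. Wenger et al. (2023) found empirically that ZMG's stability condition fails at practical widths.

Outside that regime, the closest result is Proposition 1 of Arbel et al. (2023). For twice continuously differentiable activations, it says that the Gauss–Newton flow either blows up or converges at a rate independent of conditioning. Our examples show that this has no counterpart for small-step NGD on ReLU networks.

Lower bounds for Gauss–Newton methods are known for worst-case smooth systems (Yudin and Gasnikov, 2026) and for a quadratically reparameterized model (Liu et al., 2025). Both concern smooth problems. We know of no earlier iteration lower bound for NGD on randomly initialized ReLU networks, and none showing that the slowdown persists, measured by the sum of the step sizes, as the steps tend to zero.

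Several ingredients have precedents. Maennel et al. (2018) and Williams et al. (2019) showed that gradient descent draws neurons to the kinks defined by the data. Motion along such a discontinuity is a sliding mode in the sense of Filippov (1988). Savarese et al. (2019) showed that oscillating functions require large weights. The proof of Theorem 1 tracks the weight norm as in the perceptron argument. Lemma 1 quantifies the positive-definiteness argument of Du et al. (2019), and Lemma 5 is in the spirit of Stewart's (1989) bounds on weighted pseudoinverses.

## 3 Slowdown Analysis of Natural Gradient Descent

Consider a network with parameters $\theta$, training outputs $u(\theta)\in\mathbb R^n$, labels $y$, Jacobian $J$ and Gram matrix $G=JJ^\top$. For the squared error, NGD is

$$\theta(k+1)=\theta(k)+\eta_kJ(k)^\dagger\,(y-u(k)),\tag{1}$$

where $J^\dagger$ is the Moore–Penrose inverse. It equals $J^\top G^{-1}$ when $G$ is invertible. Step sizes always lie in $[0,1]$ and may be chosen adaptively. We call $t_k=\sum_{j<k}\eta_j$ the *time*. Since $t_k\le k$, a lower bound on time is also a lower bound on iterations.

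Assume that $J(\theta)\theta=u(\theta)$, as holds when one layer of a bias-free ReLU network is trained. The following two conditions then force slow convergence.

**Condition A (Well-conditioned Gram matrix).** At every iteration $j<k$, the matrix $G(j)$ is invertible and $y^\top G(j)^{-1}y\le Q$.

**Condition B (Distant solutions).** Every $\theta$ satisfies $y^\top u(\theta)\le\|y\|^2\|\theta\|/B$.

**Theorem 1.** *Under Conditions A and B,*

$$\frac{\|u(k)-y\|}{\|y\|}\ge1-\frac{\sqrt{\|\theta(0)\|^2+Qt_k}}{B}.$$

*Proof.* Write $|z|_*^2=z^\top G^{-1}z$. Using $J\theta=u$ and then convexity, one step increases $\|\theta\|^2$ by

$$2\eta\,u^\top G^{-1}(y-u)+\eta^2|y-u|_*^2=|(1-\eta)u+\eta y|_*^2-|u|_*^2\le\eta Q.$$

Sum over the steps, and apply Condition B to $\|y\|\,\|u-y\|\ge\|y\|^2-y^\top u$. ∎

A well-conditioned Gram matrix thus limits how fast the weights can grow. If a smooth flow reaches a distant solution in constant time, its Gram matrix must become ill-conditioned on the way. In a ReLU network, the Gram matrix can instead stay fixed while training stalls.

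## 4 Lower Bounds for Overparameterized Neural Networks

### 4.1 Notation

Norms are Euclidean unless marked otherwise, $\odot$ is the Hadamard product, and $\phi(z)=\max(z,0)$. We write $\langle\cdot\rangle$ for an average over neurons. The *mass* of a set of neurons is its size divided by $m$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 4.2 Problem Setup

We use ZMG's model,

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(w_r\cdot x).$$

The signs $a_r$ are uniform in $\{\pm1\}$, the initial weights are $w_r(0)\sim\mathcal N(0,\nu^2I)$, and all are independent. Only $w$ is trained. Inputs are pairwise nonparallel unit vectors, and labels are bounded.

Put $v_r=\sqrt m\,w_r$ and $\tau=\nu\sqrt m$, so that $v_r(0)\sim\mathcal N(0,\tau^2I)$. Let $s_i(v)=\mathbb I\{v\cdot x_i\ge0\}$, and let $X$ have rows $x_i$. Then

$$u_i=\langle a\phi(v\cdot x_i)\rangle,\qquad K=\langle ss^\top\rangle,\qquad G=K\odot XX^\top.$$

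The expectations of $K$ and $G$ at initialization are $K^\infty$ and $G^\infty$, and $\lambda_0=\lambda_{\min}(G^\infty)$. A step $\Delta w=J^\top\xi$ moves each neuron by

$$\Delta v=a\sum_i\xi_is_i(v)x_i.\tag{2}$$

Our inputs lie in $\mathbb R^2$. The lines $v\cdot x_i=0$ are the *kinks*, and they cut the plane into $2n$ open *sectors*.

### 4.3 Exact Natural Gradient Descent

**Definition 1 (Polygon dataset).** Let $n\ge6$ with $n/2$ odd. Give label $+1$ to the vertices of the regular $(n/2)$-gon in the unit circle with a vertex at $(1,0)$. Give label $-1$ to the vertices of the same polygon rotated by $90^\circ$.

For this dataset $\lambda_0=\Theta(1/n)$, as shown in Section 4.6. In Theorems 2–4, we fix $n$, $k$ and $m\nu^2$, and let $m\to\infty$. The $o(1)$ terms tend to zero in probability, uniformly over all step sizes.

**Theorem 2 (Constant Gram matrix, slow convergence).** *On the polygon dataset, NGD satisfies $u(0)=o(1)$, $G(k)=G^\infty+o(1)$, and*

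$$\frac{\|u(k)-y\|}{\|y\|}\ge1-\sqrt{\frac{2m\nu^2}{n^4}+\frac{3t_k}{n^2}}-o(1).$$

In particular, if $m\nu^2\le n^4/16=\Theta(\lambda_0^{-4})$, then halving the error takes at least $n^2/24=\Theta(n/\lambda_0)$ iterations. ZMG's stable Jacobian therefore cannot be replaced by a stable Gram matrix, even one that does not move at all.

**Proof Sketch.** *Rotating all neurons by $\pi/n$ and flipping their signs preserves both the initialization and the dynamics. This rotation permutes the sectors cyclically, so each sector always holds mass $1/(2n)$. The Gram matrix depends only on these masses, and Theorem 1 applies.*

The next result gives the rate for small steps.

**Theorem 3 (Small-step rate).** *Let $\omega=\nu\sqrt m/n^2\le1/20$, and run NGD on the polygon dataset with a constant step size $\eta\le\omega^2$. Whenever $(1-\eta\sin^2\frac\pi{2n})^k\ge6\omega$,*

$$\left|\frac{\|u(k)-y\|}{\|y\|}-\Big(1-\eta\sin^2\frac\pi{2n}\Big)^k\right|\le6\omega+o(1).$$

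With $\omega=1/40$ and $\eta=\omega^2$, the error halves in $O(n^2)$ iterations. So the order in Theorem 2 is attained.

**Remark 1.** The limit is used only to make the symmetry exact. Suppose a finite network is initialized with complete orbits $\{(\pm1,R^jv)\}$, where $R$ is rotation by $\pi/n$. Then Theorem 2 holds without $o(1)$ terms and with $\|w(0)\|^2$ in place of $2m\nu^2$, provided no neuron lands exactly on a kink.

### 4.4 Approximate Natural Gradient Descent with K-FAC

Let $S_{ir}=a_rs_i(v_r)/\sqrt m$, and let $W$ have rows $w_r$. The K-FAC step with step size $\eta'$ is

$$\Delta W=\eta'\,(S^\top S)^\dagger S^\top\operatorname{diag}(y-u)\,X(X^\top X)^{-1}.$$

The polygon dataset has $X^\top X=\frac n2I$, the most favorable case of ZMG's Theorem 4. The choice $\eta'=n/2$ would solve the linearized problem in one step.

**Theorem 4 (K-FAC).** *Theorems 2 and 3 also hold for K-FAC with step sizes $\eta_k'=\frac n2\eta_k$.*

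### 4.5 A Sharp Transition at Finite Width

We now keep the independent Gaussian initialization and take no limit.

**Definition 2 (Three-point dataset).** For $0<\delta\le1/10$ and $\bar y\in[0,1]$, let

$$x_0=(1,0),\qquad x_\pm=(\cos\delta,\pm\sin\delta),\qquad y_0=\bar y-1,\qquad y_\pm=\bar y.$$

Here $\lambda_0=\Theta(\delta)$. Three neurons can fit these data: two of opposite signs represent a linear function, and a positive one supplies a kink at $x_0$.

A *row-space method* is any method whose steps have the form $\Delta w=J(k)^\top\xi_k$. This class includes gradient descent, SGD, and NGD with any damping or minibatches. We call $\ell_k=\|J(k)\Delta w\|$ the *Fisher length* of a step, since it is $\sqrt n$ times its norm in the Fisher metric.

**Theorem 5 (Finite width).** *There is an absolute constant $\zeta_0>0$ such that the following holds on the three-point dataset. Let $\zeta\le\zeta_0$, $\delta\le\zeta^2$, $\nu\le1$ and $M=(m\nu^2)^{1/4}$. If $1/\zeta\le M\le\zeta/\delta$, then with probability at least $0.99$:*

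*(a) every row-space method has $\|u(k)-y\|^2\ge0.6$ whenever $\sum_{j<k}\ell_j\le\zeta M$;*

*(b) NGD with any schedule has $\|u(k)-y\|^2\ge0.6$ whenever $t_k\le\zeta M/100$.*

*If instead $M\ge1/\delta$, then with probability at least $0.99$:*

*(c) one NGD step of size $1$ gives $\|u(1)-y\|^2=O((\delta M)^{-4})$.*

Part (c) is a version of ZMG's upper bound, included for comparison. For $\nu=1$, the lower bound grows like $m^{1/4}$ until it reaches $\Omega(1/\lambda_0)$ at width $\Theta(\lambda_0^{-4})$. A further constant factor in width brings the iteration count down to one.

### 4.6 Bounding $\lambda_0$

**Lemma 1.** *If every sector has mass at least $p$, then $G\succeq\frac p2I$ and $K\succeq\frac p2I$.*

For the polygon dataset, Lemmas 1 and 2 give

$$\frac1{4n}\le\lambda_0\le\frac1{4n\cos^2(\pi/2n)}.$$

For the three-point dataset, Lemma 1 and a Rayleigh quotient give

$$\frac\delta{4\pi}\le\lambda_0\le G^\infty_{00}-G^\infty_{0+}=\frac12-\frac{\pi-\delta}{2\pi}\cos\delta\le\frac\delta5.$$

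## 5 Comparison with Gradient Descent

For small steps, we can describe the outputs throughout the slow phase.

**Theorem 6 (Small steps at finite width).** *Under the assumptions of Theorem 5(a), suppose also that $m\delta\ge1/\zeta$. With probability at least $0.99$, the following holds for NGD with any step sizes $0<\eta_j\le\zeta\delta^3M^2$. Whenever $t_k\le\zeta M/100$, we have $\lambda_{\min}(G(k))=\Omega(\delta^2)$ and*

$$u_i(k)=\bar y+(u_0(0)-\bar y)\prod_{j<k}(1-\eta_j)+O(\zeta)\qquad\text{for all }i\in\{-,0,+\}.$$

The two outer outputs follow natural gradient flow. The middle output follows them to $\bar y$, although its label is $\bar y-1$. These bounds do not deteriorate as the step sizes tend to zero.

To compare losses, let the middle example occur $N\ge1$ times, and let $\mathcal L$ be the mean squared error over the $N+2$ examples. The case $N=1$ satisfies all of ZMG's assumptions on the data. Larger $N$ introduces repeated inputs and makes the ratios below arbitrarily large. Put

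$$\mathcal L_{\rm high}=\frac N{N+2},\qquad\mathcal L_{\rm low}=\frac2{N+2}\,\mathcal L_{\rm high}.$$

**Corollary 7.** *Let $\zeta\le\zeta_0$, $\nu\le\zeta$, $\delta\le\zeta^3$ and $M=\zeta/\delta$, and put $T=\zeta^2/(100\delta)$. With probability at least $0.99$, each of the following holds for all step sizes in $(0,\zeta^3\delta]$.*

*(a) If $\bar y=N/(N+2)$, NGD starts at loss $\mathcal L_{\rm low}+O(\zeta)$. Its loss is $\mathcal L_{\rm high}+O(\zeta)$ whenever $\log(1/\zeta)\le t_k\le T$.*

*(b) If $\bar y=0$, NGD has loss $\mathcal L_{\rm high}+O(\zeta)$ whenever $t_k\le T$. Gradient descent on $\mathcal L/2$, with the same initialization and step sizes, has loss at most $\mathcal L_{\rm low}+e^{-t_k}+O(\sqrt\zeta)$ whenever $t_k\le\zeta^{-1/2}$.*

Fix $N$ and a sufficiently small $\zeta$, and let $\delta\to0$. In (a), NGD multiplies the loss by about $(N+2)/2$. In (b), gradient descent reaches in constant time a loss that NGD does not reach before time $\Omega(1/\delta)$.

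## 6 Conclusion

On ReLU networks, Jacobian stability matters even for infinitesimal steps. Without it, NGD can lose its independence of conditioning, and can even increase the loss, while the Gram matrix remains positive definite. This happens within a constant factor of ZMG's width requirement.

Our results do not address the exponent of $n$ in that requirement, or momentum. For independent initialization at an explicit finite width, we prove $\Omega(1/\lambda_0)$ iterations. Whether the polygon bound of order $\lambda_0^{-2}$ also holds there remains open.

## References

- M. Arbel, R. Menegaux, P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. NeurIPS, 2023.
- J. van den Brand, B. Peng, Z. Song, O. Weinstein. Training (overparametrized) neural networks in near-linear time. ITCS, 2021.
- T. Cai et al. Gram-Gauss-Newton method: learning overparameterized neural networks for regression problems. arXiv:1905.11675, 2019.
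- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS, 2020.
- B. Liu et al. Adam or Gauss-Newton? A comparative study in terms of basis alignment and SGD noise. arXiv:2510.13680, 2025.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112, 1989.
- J. Wenger, F. Dangel, A. Kristiadi. On the disconnect between theory and practice of neural networks: limits of the NTK perspective. arXiv:2310.00137, 2023.
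- F. Williams et al. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.
- N. Yudin, A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
- G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. NeurIPS, 2019. arXiv:1905.10961.

## A Proofs of Lemma 1 and Theorems 2–4

### A.1 Proof of Lemma 1

Fix $\xi\in\mathbb R^n$. Let $g_1,\dots,g_{2n}$ be the values of $\sum_i\xi_is_i(v)x_i$ on the sectors, in cyclic order. A full turn crosses kink $i$ twice, and each crossing changes this sum by a vector of length $|\xi_i|$. Hence

$$2\|\xi\|^2=\sum_j\|g_j-g_{j+1}\|^2\le4\sum_j\|g_j\|^2\le\frac4p\,\xi^\top G\xi.$$

For $K$, apply the same argument to $\sum_i\xi_is_i(v)$. ∎

### A.2 Proofs of Theorems 2 and 4

Put $\beta=\pi/(2n)$, $g=1/(2\cos\beta)$ and $\lambda=g^2/n$. Let $R$ be rotation by $2\beta$, and let $e_l=R^l(1,0)$. Since $n/2$ is odd, the data can be indexed by $l=0,\dots,n-1$ so that

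$$x_l=\varsigma_le_l,\qquad\varsigma_l\in\{\pm1\},\qquad y_l=(-1)^l.$$

The sectors have angle $2\beta$ and are permuted cyclically by $R$. The vertices of each polygon sum to zero, so $\sum_ly_lx_l=0$. Using $\phi(z)=(z+|z|)/2$, define

$$V(v)=\sum_ly_l\phi(v\cdot x_l)=\frac12\sum_l(-1)^l|v\cdot e_l|.$$

Then $y^\top u=\langle aV(v)\rangle$. The function $V$ is even and invariant under reflection in the first axis. It also satisfies $V(Rv)=-V(v)$, and therefore $\nabla V(Rv)=-R\nabla V(v)$.

**Lemma 2.** *In every sector, $\nabla V$ has length $g$ and is orthogonal to the bisector. In particular, $|V(v)|\le g\|v\|\sin\beta$. Moreover, $G^\infty y=\lambda y$ and $K^\infty Z=\lambda Z$, where $Z=\operatorname{diag}(y)X$.*

Call a law of $(a,v)$ *symmetric* if it has a finite first moment, gives no mass to the kinks, and is invariant under $(a,v)\mapsto(-a,Rv)$. The formulas of Section 4.2 apply to any law, with $\langle\cdot\rangle$ read as expectation.

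**Lemma 3.** *A symmetric law has $G=G^\infty$, $K=K^\infty$ and $u=py$ for a scalar $p$. Both NGD and K-FAC move its neurons by*

$$\Delta v=\eta(1-p)\,a\nabla V(v)/\lambda,\tag{3}$$

*and this step preserves the invariance.*

Start from the Gaussian initial law $P_0$, and let $P_k$ be its image after $k$ steps of (3). Each step is a translation on each of finitely many pieces, so it preserves absolute continuity in $v$. Every $P_k$ is therefore symmetric. Write its outputs as $p_ky$. Since $a$ and $v$ are independent under $P_0$, we have $p_0=0$.

**Lemma 4.** *For both algorithms, $G(k)=G^\infty+o(1)$ and $u(k)=p_ky+o(1)$, uniformly over step sizes.*

We first deduce the theorems. By Lemma 2 and $\langle\|v\|\rangle\le\|w\|$, Condition B holds with

$$B=\frac n{g\sin\beta}=\frac{2n}{\tan\beta}\ge n^2.$$

By Lemmas 2 and 4, Condition A holds with $Q=n/\lambda+o(1)$, and

$$\frac n{\lambda B^2}=\sin^2\beta\le\frac3{n^2}.$$

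Finally, $\|w(0)\|^2=2m\nu^2+o(1)$. Theorem 1 now gives Theorem 2. By Lemma 4, K-FAC has the same limiting outputs and Gram matrices as NGD, so Theorem 4 follows from Theorems 2 and 3. ∎

*Proof of Lemma 2.* Identify $\mathbb R^2$ with $\mathbb C$. On the sector of angles $(\pi/2-2\beta,\pi/2)$, all $v\cdot e_l$ are positive. There,

$$\nabla V=\frac12\sum_{l=0}^{n-1}(-e^{2\mathrm i\beta})^l=\frac1{1+e^{2\mathrm i\beta}}=ge^{-\mathrm i\beta}.$$

This is orthogonal to the bisector, which has angle $\pi/2-\beta$. Rotation gives the claim in the other sectors.

Now average over $P_0$. Since $\nabla V=Z^\top s$, row $l$ of $K^\infty Z$ is $\langle s_l\nabla V\rangle$. As $V$ is even, $\langle\nabla V\rangle=0$. Thus this row is $\varsigma_lz_l$, where

$$z_l=\tfrac12\langle\operatorname{sgn}(v\cdot e_l)\nabla V(v)\rangle.$$

Rotation gives $z_l=-Rz_{l-1}$, and reflection gives $z_0=\lambda'e_0$ for some scalar $\lambda'$. So $\langle s_l\nabla V\rangle=\lambda'y_lx_l$, that is, $K^\infty Z=\lambda'Z$. Taking the inner product with $x_l$ gives $G^\infty y=\lambda'y$. Finally, $n\lambda'=y^\top G^\infty y=\langle\|\nabla V\|^2\rangle=g^2$. ∎

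*Proof of Lemma 3.* By invariance, every sector has mass $1/(2n)$, so $K=K^\infty$ and $G=G^\infty$. Invariance also gives $\langle av\rangle=-R\langle av\rangle$, so $\langle av\rangle=0$. Hence

$$u_l=\tfrac12\langle a|v\cdot e_l|\rangle=-\tfrac12\langle a|v\cdot e_{l-1}|\rangle=-u_{l-1},$$

and $u=py$.

NGD uses $\xi=\eta(1-p)y/\lambda$ in (2), which gives (3). For K-FAC, $SS^\top=K$ is invertible by Lemma 1, and the step is

$$\Delta v=\eta a\,X^\top\operatorname{diag}(y-u)K^{-1}s(v).$$

This equals $\eta(1-p)aZ^\top K^{-1}s(v)$, which is (3) by Lemma 2. Since $(-a)\nabla V(Rv)=R\,a\nabla V(v)$, the step commutes with the symmetry. ∎

*Proof of Lemma 4.* Draw the initial neurons from one infinite independent sequence. Almost surely, their empirical laws converge to $P_0$ in the Wasserstein distance $W_1$. Fix such an outcome. First suppose that the step sizes, which may depend on $m$, converge as $m\to\infty$.

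We show by induction that the empirical law at step $j$ converges to $P_j$ in $W_1$. Suppose this holds at step $j$. Then $u(j)$ converges. Since $P_j$ gives no mass to the kinks, $K(j)$ and $G(j)$ also converge, and their limits are invertible.

The increment of a neuron depends on that neuron only through $a$ and $s(v)$. The increments therefore converge uniformly to (3). The limiting map moves each point a bounded distance and is continuous $P_j$-almost everywhere. Thus the image laws converge weakly and in first moment, which completes the induction.

The same argument shows that $p_k$ is continuous in the step sizes. If convergence were not uniform, compactness of $[0,1]^k$ would give a convergent sequence of schedules along which it fails. This contradicts the case just proved. ∎

### A.3 Proof of Theorem 3

By Lemma 4, it suffices to study $p_k$. Put $\gamma=\sin^2\beta$ and $T_k=\eta\sum_{j<k}(1-p_j)$. Assume for now that $0\le1-p_j\le2$ for all $j<k$. By (3), each neuron moves a distance

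$$h_j=2n\eta(1-p_j)\cos\beta\le\bar h:=4n\eta\cos\beta.$$

**Motion of one neuron.** For a fixed sign $a$, the function $aV$ is positive on every second kink ray. Call the open cone of half-angle $2\beta$ around such a ray a *wedge*. Let $\rho$ and $z$ be the coordinates along and across the ray. By Lemma 2, inside the wedge,

$$aV=g(\rho\sin\beta-|z|\cos\beta).$$

A step maps

$$(\rho,z)\mapsto(\rho+h_j\sin\beta,\ z-h_j\cos\beta\operatorname{sgn}z).$$

In particular, the new value of $|z|$ is at most $\max(|z|,\bar h\cos\beta)$.

Let $r_0=\bar h/\sin2\beta$. Since $\sin\beta\ge1/n$, we have $r_0\le2n^2\eta$. Let $k_0$ be the first step at which the neuron has $\|v\|\ge r_0$. At that step $\rho\tan2\beta\ge\bar h$. Since $\rho$ does not decrease, the neuron stays in its wedge from then on. For $k\ge k_0$,

$$\frac{aV(v(k))}n-\gamma(T_k-T_{k_0})=\frac{\rho(k_0)\tan\beta-|z(k)|}{2n}.$$

Both $\rho(k_0)\tan\beta$ and $|z(k_0)|$ are at most $\pi\|v(k_0)\|/n$. Therefore

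$$\left|\frac{aV(v(k))}n-\gamma(T_k-T_{k_0})\right|\le\frac{\pi\|v(k_0)\|}{2n^2}+2\eta.\tag{4}$$

**Averaging.** Neurons with $k_0>0$ have mass at most $r_0^2/(2\tau^2)\le2\eta^2/\omega^2\le2\omega^2$. Up to and including step $k_0$, they satisfy $\|v\|\le r_0+\bar h\le3n^2\eta$. Lemma 2 before $k_0$, and (4) afterwards, give

$$|aV(v(k))/n-\gamma T_k|\le7\eta+\gamma T_k$$

for these neurons. For the others, apply (4) with $k_0=0$ and use $\langle\|v(0)\|\rangle=\tau\sqrt{\pi/2}$. Since $p_k=\langle aV\rangle/n$, the error $E_k=p_k-\gamma T_k$ satisfies

$$|E_k|\le2\omega+7\omega^2+2\omega^2\gamma T_k.$$

This is at most $3\omega$ if $\gamma T_k\le2$.

**Induction.** By definition,

$$1-\gamma T_{j+1}=(1-\eta\gamma)(1-\gamma T_j)+\eta\gamma E_j.$$

If $|E_j|\le3\omega$ for all $j<k$, then $|1-\gamma T_k-(1-\eta\gamma)^k|\le3\omega$. This gives $\gamma T_k\le2$, hence $|E_k|\le3\omega$, and hence

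$$|1-p_k-(1-\eta\gamma)^k|\le6\omega.$$

When $(1-\eta\gamma)^k\ge6\omega$, this also gives $0\le1-p_k\le2$, so the induction continues. ∎

## B Proof of Theorem 5

### B.1 One Step

Put $\kappa=\cos\delta$ and $\epsilon=\tan\delta$. Describe a neuron by $b=\kappa v_1$ and $c=\kappa\epsilon v_2$, where $v=(v_1,v_2)$. Let $D=\operatorname{diag}(1,\kappa,1)$ and $U=Du$. Identifying $-,0,+$ with $-1,0,1$, we have

$$U_i=\langle a\phi(b+ic)\rangle,\qquad U_++U_--2U_0=\langle a\phi(|c|-|b|)\rangle.\tag{5}$$

A neuron is *full* if it is active on all three inputs, *dead* if it is active on none, and *partial* otherwise. Dead neurons never move. A partial neuron has $|b|\le|c|$, and it is active on $x_+$ exactly when $c>0$.

For a step $J^\top\xi$, put $\alpha_\pm=\kappa^2\xi_\pm$, $\alpha_0=\kappa\xi_0$ and $A=\alpha_-+\alpha_0+\alpha_+$. Equation (2) gives the following increments.

| Active inputs | Mass | $a\Delta b$ | $a\Delta c$ |
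|---|---|---|---|
| all | $\mu_F$ | $A$ | $\epsilon^2(\alpha_+-\alpha_-)$ |
| $+$ | $\mu_+$ | $\alpha_+$ | $\epsilon^2\alpha_+$ |
| $0,+$ | $\mu_{0+}$ | $A-\alpha_-$ | $\epsilon^2\alpha_+$ |
| $-$ | $\mu_-$ | $\alpha_-$ | $-\epsilon^2\alpha_-$ |
| $-,0$ | $\mu_{-0}$ | $A-\alpha_+$ | $-\epsilon^2\alpha_-$ |

The linearized change in $U$ is $\Lambda=DJ\Delta w$, and $|\Lambda_i|\le\ell$. Define

$$\sigma=\mu_F\epsilon^2(\alpha_+-\alpha_-),$$

$$q_+=\mu_++\mu_{-0}+\epsilon^2(\mu_++\mu_{0+}),\qquad d_+=\Lambda_+-\Lambda_0+\mu_{-0}A,$$

$$q_-=\mu_-+\mu_{0+}+\epsilon^2(\mu_-+\mu_{-0}),\qquad d_-=\Lambda_--\Lambda_0+\mu_{0+}A,$$

and $d=\max(|d_+|,|d_-|)$. Averaging $a(\Delta b+i\Delta c)$ over the neurons active on $x_i$ gives

$$\Lambda_0=(\mu_F+\mu_{0+}+\mu_{-0})A-\mu_{0+}\alpha_--\mu_{-0}\alpha_+,\tag{6}$$

$$q_+\alpha_++\sigma=d_+,\qquad q_-\alpha_--\sigma=d_-.\tag{7}$$

The next lemma holds however small the partial masses are.

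**Lemma 5.** *Suppose $\mu_F\ge1/3$, and all partial neurons lie in a set $\mathcal T$ of mass $\mu\le1/120$. Then:*

1. *$\sigma$ lies in the convex hull of $\{0,d_+,-d_-\}$.*
2. *$q_\pm|\alpha_\pm|\le2d\le6\ell$.*
3. *Full neurons have $|\Delta b|=|A|\le30\ell$ and $|\Delta c|\le9\ell$.*
4. *$\langle\mathbb I_{\mathcal T}|\Delta b|\rangle\le30\mu\ell+4d$ and $\langle\mathbb I_{\mathcal T}|\Delta c|\rangle\le(9\mu+12\epsilon^2)\ell$.*

*Proof.* If $\sigma>\max(0,d_+,-d_-)$, then (7) gives $\alpha_+<0<\alpha_-$. This contradicts $\sigma>0$. The case $\sigma<\min(0,d_+,-d_-)$ is symmetric, which proves item 1. It follows that $|\sigma|\le d$ and $q_\pm|\alpha_\pm|\le2d$.

By definition, $d\le2\ell+\mu|A|$. Since $\mu_{0+}\le q_-$ and $\mu_{-0}\le q_+$, equation (6) gives

$$|A|/3\le\ell+4d\le9\ell+4\mu|A|.$$

So $|A|\le30\ell$ and $d\le3\ell$. Also $\epsilon^2|\alpha_+-\alpha_-|=|\sigma|/\mu_F\le9\ell$. This proves items 2 and 3.

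The table bounds $\langle\mathbb I_{\mathcal T}|\Delta b|\rangle$ by $\mu|A|+q_+|\alpha_+|+q_-|\alpha_-|$. For $\Delta c$, use $\epsilon^2|\alpha_+|\le9\ell+\epsilon^2|\alpha_-|$ in row $0,+$, and the mirrored inequality in row $-,0$. This gives

$$\langle\mathbb I_{\mathcal T}|\Delta c|\rangle\le9\mu\ell+\epsilon^2(q_+|\alpha_+|+q_-|\alpha_-|).$$

Item 4 follows. ∎

We will also use an elementary bound on the linearization error. If a preactivation moves from $z$ to $z'$, then

$$|\phi(z')-\phi(z)-\mathbb I\{z\ge0\}(z'-z)|=|z'|\,\mathbb I\{\text{the activation changes}\}\le|z'-z|.\tag{8}$$

### B.2 Initialization

Put $L=\zeta M\ge1$ and recall that $\tau=M^2$. Define two fixed sets of neurons,

$$\mathcal T=\{|b(0)|\le|c(0)|+40L\},\qquad\mathcal C=\{b(0)>|c(0)|+40L\}.$$

All other neurons are dead. Let $\mu$ be the mass of $\mathcal T$, and put

$$\Psi_k=\langle\mathbb I_{\mathcal T}|c(k)|\rangle,\qquad C_k=\langle\mathbb I_{\mathcal C}\,a\,c(k)\rangle.$$

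Initially $b$ and $c$ are independent, the density of $b$ is at most $1/(2\tau)$, and $\mathbb Ec^2\le\delta^2\tau^2$. Given $c$, a neuron therefore lies in $\mathcal T$ with probability at most $(|c|+40L)/\tau$. Using $\delta M\le\zeta$,

$$\mathbb E[\mu L]\le\delta L+\frac{40L^2}\tau\le41\zeta^2,\qquad\mathbb E\Psi_0\le\delta^2\tau+40\delta L\le41\zeta^2.$$

The random signs give $\mathbb EC_0^2\le\delta^2\nu^2\le\zeta^4$ and $\mathbb Eu_0(0)^2=\nu^2/2$. Also $m\ge M^4\ge\zeta^{-4}$. By Markov's and Chebyshev's inequalities, with probability at least $1-1/200-O(\zeta)$,

$$\mu L\le\zeta,\quad\Psi_0\le\zeta,\quad|C_0|\le\zeta,\quad|u_0(0)|\le10\nu,\quad\big|\langle\mathbb I\{b(0)>0\}\rangle-\tfrac12\big|\le\zeta.\tag{9}$$

For parts (a) and (b), we work on this event. Then $\mu\le1/M\le\zeta$, and the mass of $\mathcal C$ is within $2\zeta$ of $1/2$.

### B.3 Proof of Part (a)

Suppose $\sum_{j<k}\ell_j\le L$. While the neurons of $\mathcal C$ are full, Lemma 5 applies, and step $j$ decreases their $b-|c|$ by at most $39\ell_j$. This quantity starts above $40L$, so by induction they remain full through step $k$.

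Item 4 of Lemma 5 now gives

$$\Psi_k\le\Psi_0+(9\mu+12\epsilon^2)L\le11\zeta.$$

By (5), and because $\phi$ is $1$-Lipschitz,

$$|U_++U_--2U_0|\le11\zeta,\qquad|U_\pm-U_0\mp C_k|\le11\zeta.\tag{10}$$

The vector $(1,-2\kappa,1)$ has inner product at least $2\kappa$ with $y$, and at most $11\zeta$ with $u(k)$. Hence

$$\|u(k)-y\|^2\ge(2\kappa-11\zeta)^2/6\ge0.6.\qquad∎$$

### B.4 Proof of Part (b)

NGD has $\ell_j\le\eta_j\|y-u(j)\|$, so we need to keep the residual bounded.

**Lemma 6.** *If NGD has $\sum_{j<k}\ell_j\le L$, then $\|y-u(k)\|\le100$.*

By induction, this lemma gives $\ell_j\le100\eta_j$ for all $j<k$ whenever $t_k\le L/100$. Part (b) then follows from part (a).

*Proof of Lemma 6.* Let $\Pi$ be the orthogonal projection onto the range of $J(j)$. Since $u=Jw$ lies in this range, step $j$ has $\Lambda=\eta_j(Y-U)$, where $Y=D\Pi y$. We have $\|Y\|\le\sqrt2$, so $|Y_0|\le2$ and $|Y_\pm-Y_0|\le2$.

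First we bound $C_j$. Its increment is $\sigma$ times a number in $[0,1]$. By Lemma 5, $C_{j+1}$ lies in the convex hull of $C_j$, $C_j+d_+$ and $C_j-d_-$. By (10), the last two have absolute value at most

$$(1-\eta_j)|C_j|+3\eta_j+30\mu\ell_j.$$

So $\max(|C_j|,3)$ increases by at most $30\mu\ell_j$ per step, and $|C_j|\le3+30\zeta\le4$ for all $j\le k$.

It follows from (10) that $d\le7\eta_j+30\mu\ell_j$. Only neurons in $\mathcal T$ change activation. By (8) and Lemma 5, the linearization error in $U_0$ is at most $28\eta_j+150\mu\ell_j$. Thus

$$|U_0(j+1)|\le(1-\eta_j)|U_0(j)|+30\eta_j+150\mu\ell_j.$$

This gives $|U_0(k)|\le31$, and (10) gives $|U_\pm(k)|\le36$. The lemma follows. ∎

### B.5 Proof of Part (c)

Now $m\ge\delta^{-4}$. By Chebyshev's inequality, every sector has initial mass at least $\delta/(4\pi)$ with probability $1-O(\delta^3)$. Lemma 1 then gives $G(0)\succeq\frac\delta{8\pi}I$. By Markov's inequality, $\|y-u(0)\|=O(1)$ with probability at least $0.997$. On these events, (2) shows that every neuron moves by at most a deterministic amount $H=O(1/\delta)$.

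The linearized outputs after the step equal $y$. By (8),

$$|u_i(1)-y_i|\le H\,\langle\mathbb I\{|v(0)\cdot x_i|\le H\}\rangle.$$

The right side has expectation at most $H^2/\tau=O((\delta M)^{-2})$. Markov's inequality completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 6

Let $\mathcal P$ be the set of neurons with $a=1$ and $|b(0)|<\delta\tau/2\le|c(0)|$. A neuron belongs to $\mathcal P$ with probability at least $\frac12\cdot0.39\delta\cdot0.6\ge\delta/10$. By Chebyshev's inequality, $\mathcal P$ has mass at least $\delta/20$ except with probability $40/(m\delta)\le40\zeta$. We work on this event and on (9). For $t_k\le L/100$, the bounds of Appendix B apply, including $\ell_j\le100\eta_j$.

We prove by induction that

$$|b|<|c|\quad\text{and}\quad|c|\ge\delta\tau/2\qquad\text{for every neuron in }\mathcal P.\tag{11}$$

Assume that (11) holds through step $k$.

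**The Gram matrix.** At each of these steps, $q_++q_-\ge\delta/20$. Apply Lemma 5 to an arbitrary $\xi$, with $\ell=\|G\xi\|$. One of $|\alpha_\pm|$ is at most $240\ell/\delta$. Moreover, $|\alpha_+-\alpha_-|\le9\ell/\epsilon^2$ and $|A|\le30\ell$. Hence $\|\xi\|=O(\|G\xi\|/\delta^2)$, which gives $\lambda_{\min}(G)=\Omega(\delta^2)$.

For the NGD step, this shows that $\Lambda=\eta_j(Dy-U)$. It also shows that every neuron has $|\Delta b|+|\Delta c|\le H$, where $H=O(\zeta\delta\tau)$. In particular, $H<\delta\tau/2$ and $\mu H=O(\zeta^2)$.

**The outer outputs.** Write

$$U_+(j+1)=U_+(j)+\eta_j(\bar y-U_+(j))+e_j.$$

We claim that $\sum_{j<k}|e_j|=O(\zeta)$. By (8), a neuron contributes $|b'+c'|/m$ to this bound whenever its activation on $x_+$ changes. Primes denote values after the step. Such a neuron lies in $\mathcal T$, and there are four cases.

1. *It was full.* Then $|b'+c'|\le39\ell_j$. These terms total at most $39L$ per neuron.
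2. *It was partial and remains partial.* Then $c$ changed sign, so $|b'+c'|\le2|c'|\le2|\Delta c|$.
3. *It was partial and becomes dead.* This happens at most once, and $|b'+c'|\le H$.
4. *It was partial and becomes full.* Then $c<0$, so $0\le b'+c'\le(b'-|c'|)+2|\Delta c|$. If the neuron ceases to be full by step $k$, then $b'-|c'|$ is at most $39$ times the Fisher length of the intervening steps. These periods are disjoint, so the terms $b'-|c'|$ total at most $39L$. At most one period is unfinished, and for it we use $|b'+c'|\le H$.

Summing and applying Lemma 5,

$$\sum_{j<k}|e_j|\le\mu(78L+2H)+2(9\mu+12\epsilon^2)L=O(\zeta).$$

The same argument applies to $U_-$. By (9) and (10), $U_\pm(0)=u_0(0)+O(\zeta)$. Solving the recursion gives the formula of Theorem 6 for $i=\pm$. The first inequality in (10) then gives it for $i=0$.

**Persistence.** Suppose $t_{k+1}\le L/100$. The three outputs at step $k$ agree up to $O(\zeta)$, and $\mu|A|=O(\zeta\eta_k)$. Therefore

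$$d_\pm=\eta_k(1+O(\zeta))\ge\eta_k/2.$$

If $\alpha_+\le\alpha_-$, then $\sigma\le0$, and (7) gives $q_+\alpha_+\ge\eta_k/2$. The opposite case is symmetric. Since $q_\pm\le2\zeta$,

$$\min(\alpha_+,\alpha_-)\ge\frac{\eta_k}{4\zeta}>3000\eta_k\ge|A|.$$

The table now shows that each neuron in $\mathcal P$ increases $|c|$, and moves $b$ toward zero by at most $H$, possibly overshooting. Thus $|b'|\le\max(|b|,H)<|c|\le|c'|$. This proves (11) at step $k+1$. ∎

### C.2 Proof of Corollary 7

The assumptions give $L\ge1/\zeta$ and $m\delta\ge M^4\delta\ge1/\zeta$, so Theorem 6 applies. By (9) and (10), $u(0)=O(\zeta)$.

When the three distinct rows of $J$ are independent, repeating an example does not change the solutions of $J\Delta w=\eta(y-u)$. The NGD iterates therefore do not depend on $N$.

If all outputs equal $\bar y$, the loss is $\mathcal L_{\rm high}$. If they all equal the mean label $\bar y-N/(N+2)$, the loss is $\mathcal L_{\rm low}$. Theorem 6 now gives both statements about NGD.

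For gradient descent, let $r=y-u$, and let $\bar r$ be its mean over the $N+2$ examples. The step is $J^\top\xi$ with

$$\xi=\frac\eta{N+2}\,(r_-,\,Nr_0,\,r_+).$$

While $\|r\|_\infty\le2$, we have $\|\xi\|_1\le2\eta$ and $\ell\le4\eta$. So Section B.3 applies up to time $\zeta^{-1/2}$. Every entry of $G$ is then $\frac12+O(\zeta)$, and by (8) the linearization error is at most $\mu\|\xi\|_1$. Hence

$$r(j+1)=r(j)-\frac{\eta_j}2\,\bar r(j)\mathbf 1+O(\zeta\eta_j).$$

Any product of these linear maps has the form $r\mapsto r-\vartheta\bar r\mathbf 1$ with $\vartheta\in[0,1]$, and so has $\ell_\infty$ operator norm at most $2$. For $\bar y=0$, this gives

$$u(k)=-\frac N{N+2}\Big(1-\prod_{j<k}(1-\eta_j/2)\Big)\mathbf 1+O(\sqrt\zeta).$$

This maintains $\|r\|_\infty\le2$. The loss of a constant prediction is $\mathcal L_{\rm low}$ plus its squared distance from the mean label. Therefore $\mathcal L\le\mathcal L_{\rm low}+e^{-t_k}+O(\sqrt\zeta)$. ∎
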